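\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{proposition}[theorem]{\indent Proposition}
\newtheorem{definition}{\indent Definition}[section]

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bx}{\boldsymbol{x}}

\begin{document}

\title{A Short Proof of Pseudoconfiguration Equivalence for Linear-Programming Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of Flanagan's theorem that linear-programming (LP) pseudoconfigurations and graph-cover pseudoconfigurations are equivalent. The setting is the original one: a finite factor graph with finite alphabets, positive pendant weights and indicator constraints, in which every variable takes part in a constraint. The proof identifies the LP equation on a single edge with the existence of a covering permutation on that edge. This yields both directions of the theorem together, for each cover degree. The case of degree one yields the optimum certificate property of the LP receiver, which therefore needs no separate integrality argument. A small example from joint equalization and decoding illustrates the proof.
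\end{abstract}

\section{Introduction}

Sum-product receivers operate locally on a factor graph \cite{KFL}, and so cannot distinguish that graph from its finite covers. For binary linear codes, Vontobel and Koetter \cite{VK} showed that the codewords of these covers give exactly the rational points of the polytope used in linear-programming (LP) decoding \cite{FWK}. The correspondence was extended to nonbinary codes in \cite{FSBG}, and to general receivers by Flanagan \cite[Sec.~VI]{Flanagan}; see also \cite{Flanagan2}. Flanagan's proof obtains an LP point from a cover by counting. For the converse it labels copies of the nodes, divides them into classes, and joins the classes to form a cover. A further argument determines the integral points of the polytope and gives the optimum certificate property \cite[Sec.~V]{Flanagan}.

Later, a version for general graphical models was given by Ruozzi and Tatikonda \cite[Thm.~VII.2]{RT}. Vontobel \cite{Vontobel} used the method of types \cite{Csiszar} to count the cover configurations of a fixed degree above a given point. The closest precedents for our argument come from constraint satisfaction. Thapper and \v{Z}ivn\'y \cite[proof of Thm.~4.2]{TZ}, building on Kun \emph{et al.} \cite{Kun}, write a rational LP solution as tables of local words and read the columns as multisets. Barto, Butti and Dalmau \cite{BBD} use permutations of such columns to relate LP feasibility to fractional isomorphism. The tables and column permutations used below are taken from this line of work.

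In this paper we start from \emph{arbitrary} tables and variable labels, with neither an LP solution nor a cover assumed. Membership in the polytope and the existence of a suitable cover then become the same condition, edge by edge. The resulting equivalence, (\ref{eq:key}) below, replaces the three arguments of \cite{Flanagan} just described. There is no graph to assemble and verify, no separate converse, and no separate analysis of integral points. The simplification lies in this reduction: the results are known, and the combinatorial fact behind it, that sequences with equal symbol counts are rearrangements of each other, also underlies the earlier constructions. None of the cited results is used in the proofs.

\section{Maximization of a Product of Functions}
\label{sec:model}

We first recall the model of \cite{Flanagan}. There are finitely many variables $x_i$, $i\in\cI$, with finite alphabets $\cA_i$. A \emph{configuration} is a vector $\bx=(x_i)_{i\in\cI}$, and it is \emph{optimum} if it maximizes
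\[
u(\bx)=\prod_{i\in\cY}h_i(x_i)\cdot\prod_{j\in\cL}\,[\bx_j\in\cB_j]\;.
\]
Here $\cY\subseteq\cI$, and the positive function $h_i$ is the product of the pendant (degree-one) factors at $x_i$. The finite set $\cL$ indexes the other factors. For $j\in\cL$, the factor $[\bx_j\in\cB_j]$ equals $1$ if $\bx_j=(x_i)_{i\in\cI_j}$ lies in the \emph{local behaviour} $\cB_j\subseteq\prod_{i\in\cI_j}\cA_i$, and $0$ otherwise. The set of \emph{valid} configurations, those satisfying all of these constraints, is denoted by $\cB$. The edges of the factor graph at non-pendant factors form the set
\[
\cE=\{(j,i)\;:\;j\in\cL,\ i\in\cI_j\}\;.
\]

Each $i\in\cI$ is assumed to lie in some $\cI_j$ with $j\in\cL$.\footnote{This is implicit in \cite{Flanagan}, where the LP constraints are said to force each $\bg_i$ to be a probability vector. Without it some $\bg_i$ would be unconstrained, and the equivalence theorem would be false.} As in \cite{Flanagan}, a valid configuration is also assumed to be determined by $(x_i)_{i\in\cY}$. This last assumption is needed only to define the output of the second receiver below.

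\section{Two Linear Programming Relaxations and their Equivalence}
\label{sec:LP}

In this section we describe the two relaxations of \cite{Flanagan}. Only the first is involved in the equivalence of pseudoconfigurations.

Let $\bp=(\bp_j)_{j\in\cL}$, where each $\bp_j=(p_{j,\bb})_{\bb\in\cB_j}$ is a probability vector. For $(j,i)\in\cE$, the \emph{marginal} $\mu_i(\bp_j)$ is the probability vector on $\cA_i$ with entries
\[
\mu_i(\bp_j)^{(\alpha)}=\sum_{\bb\in\cB_j,\;b_i=\alpha}p_{j,\bb}\;.
\]
The polytope $\cQ$ consists of the pairs $(\bar{\bg},\bp)$, with $\bp$ as above and $\bar{\bg}=(\bg_i)_{i\in\cI}$, which satisfy
\begin{equation}
\bg_i=\mu_i(\bp_j)\qquad\forall (j,i)\in\cE\;.
\label{eq:LP}
\end{equation}
In particular, every $\bg_i$ is a probability vector. The first LP maximizes over $\cQ$ the objective
\[
F=\sum_{i\in\cY}\sum_{\alpha\in\cA_i}g_i^{(\alpha)}\log h_i(\alpha)\;.
\]

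For the second LP, fix a symbol $\alpha_i\in\cA_i$ for each $i\in\cI$, and an edge $(t_i,i)\in\cE$ for each $i\notin\cY$. The polytope $\tilde{\cQ}$ consists of the pairs $(\tilde{\bg},\bp)$, with $\bp$ as above, such that for all $(j,i)\in\cE$ and $\alpha\ne\alpha_i$,
\[
\mu_i(\bp_j)^{(\alpha)}=
\begin{cases}
\tilde g_i^{(\alpha)} & \text{if } i\in\cY,\\
\mu_i(\bp_{t_i})^{(\alpha)} & \text{if } i\notin\cY.
\end{cases}
\]
The objective to be maximized is
\[
\tilde F=\sum_{i\in\cY}\sum_{\alpha\ne\alpha_i}\tilde g_i^{(\alpha)}\log\frac{h_i(\alpha)}{h_i(\alpha_i)}\;.
\]

\begin{proposition}
\label{prop:LP}
A point of either polytope is determined by $\bp$, and is integral if and only if $\bp$ is integral. The two programs have the same feasible vectors $\bp$ and the same optimal vectors $\bp$.
\end{proposition}

\begin{IEEEproof}
Every coordinate of $\bar{\bg}$ or $\tilde{\bg}$ is a sum of coordinates of $\bp$, which gives the first claim. Feasibility of $\bp$ in the first program means that, for each $i$, all marginals at $i$ agree. In the second it means that they agree away from $\alpha_i$. Since marginals sum to one, these conditions are the same, and $F-\tilde F$ equals the constant $\sum_{i\in\cY}\log h_i(\alpha_i)$.
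\end{IEEEproof}

Each receiver solves its LP and declares failure if the solution is not integral. Otherwise, the first outputs the configuration $\bx$ with $g_i^{(x_i)}=1$ for all $i$. The second reads $(x_i)_{i\in\cY}$ from $\tilde{\bg}$ in the same way, taking $x_i=\alpha_i$ when $\tilde{\bg}_i$ is zero, and outputs its valid extension. That this extension exists is shown in Theorem~\ref{thm:certificate}.

\section{Pseudoconfigurations}

In this section we define the two kinds of pseudoconfiguration, prove their equivalence, and read off the optimum certificate property.

\subsection{Linear Programming Pseudoconfigurations and Types}

\begin{definition}
An \emph{LP pseudoconfiguration} is a rational point of $\cQ$.
\end{definition}

Let $M\ge1$ and $\cS=\{1,\dots,M\}$. The \emph{type} of a sequence of length $M$ over a finite alphabet is the vector of relative frequencies of its symbols. We need two facts.
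\begin{itemize}
\item[(a)] A probability vector whose entries are multiples of $1/M$ is the type of a sequence of length $M$. Indeed, write down each symbol the required number of times.
\item[(b)] Two sequences of length $M$ have the same type if and only if one is a rearrangement of the other. Indeed, after ordering the alphabet, both conditions say that the sequences agree once sorted.
\end{itemize}

\subsection{Covers and Graph-Cover Pseudoconfigurations}

A \emph{cover} of degree $M$ is specified by an arbitrary permutation $\Pi_{j,i}$ of $\cS$ for each edge of the factor graph: copy $l$ of factor $j$ is joined to copy $\Pi_{j,i}(l)$ of variable $i$. Pendant factors impose no constraint, so only the permutations on $\cE$ matter.

\begin{definition}
A \emph{graph-cover pseudoconfiguration} of degree $M$ is an assignment of values $x_{i,l}\in\cA_i$ ($i\in\cI$, $l\in\cS$) to the variables of a cover of degree $M$, such that every \emph{local word}
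\[
\bx_{j,l}=\big(x_{i,\Pi_{j,i}(l)}\big)_{i\in\cI_j}\qquad(j\in\cL,\ l\in\cS)
\]
lies in $\cB_j$. Its \emph{type} is the pair $(\bar{\bg},\bp)$, where $\bg_i$ is the type of $(x_{i,l})_{l\in\cS}$ and $\bp_j$ is the type of $(\bx_{j,l})_{l\in\cS}$. The component $\bar{\bg}$ is its \emph{normalized vector}.
\end{definition}

\subsection{Equivalence of the Two Concepts}

The last sentence of the following theorem is the equivalence theorem of \cite[Sec.~VI]{Flanagan}.

\begin{theorem}
\label{thm:main}
In the model of Section~\ref{sec:model}, for every $M\ge1$, the points of $\cQ$ whose coordinates are multiples of $1/M$ are exactly the types of the graph-cover pseudoconfigurations of degree $M$. Hence $\bar{\bg}$ extends to an LP pseudoconfiguration $(\bar{\bg},\bp)$ if and only if it is the normalized vector of a graph-cover pseudoconfiguration.
\end{theorem}

\begin{IEEEproof}
Take any sequences $(x_{i,l})_{l\in\cS}\in\cA_i^M$ for $i\in\cI$ and $T_j\in\cB_j^M$ for $j\in\cL$, and call their types $\bg_i$ and $\bp_j$. Every point of either set in the theorem arises in this way: by (a) for the first set, and by letting $T_j$ list the local words for the second.

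View $T_j$ as a table with $M$ rows and with columns indexed by $\cI_j$. The fraction of rows having $\alpha$ in column $i$ is $\mu_i(\bp_j)^{(\alpha)}$, so that column has type $\mu_i(\bp_j)$. By (b), for each $(j,i)\in\cE$,
\begin{equation}
\bg_i=\mu_i(\bp_j)\iff
\begin{array}{l}
\text{for some permutation }\Pi_{j,i},\\[2pt]
T_j(l,i)=x_{i,\Pi_{j,i}(l)}\ \ \forall l\in\cS\;.
\end{array}
\label{eq:key}
\end{equation}
Taken over all of $\cE$, the left side says that $(\bar{\bg},\bp)\in\cQ$. The right side says that, on some cover, the values $x_{i,l}$ form a pseudoconfiguration whose local words are the rows of the tables. The two sets therefore coincide. For the last assertion, take the union over $M$ and discard $\bp$.
\end{IEEEproof}

\subsection{The Optimum Certificate Property}

The theorem of \cite[Sec.~V]{Flanagan} now follows from the case $M=1$. We state it in a form which allows for ties.

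\begin{theorem}
\label{thm:certificate}
In the model of Section~\ref{sec:model}, let $\bp$ be optimal for either program of Section~\ref{sec:LP}. Then $\bp$ is optimal for both, and the two receivers give the same output at $\bp$. This output is either a failure or a valid, optimum configuration.
\end{theorem}

\begin{IEEEproof}
By Proposition~\ref{prop:LP}, $\bp$ is optimal for both programs, and both receivers fail if it is not integral. The only cover of degree one is the factor graph itself. So by Theorem~\ref{thm:main}, the integral points of $\cQ$ are exactly the types of the configurations $\bx\in\cB$. At the type of $\bx$, both receivers output $\bx$, and $F=\log u(\bx)$. An integral maximizer of $F$ thus maximizes $u$ on $\cB$, and $u$ vanishes outside $\cB$.
\end{IEEEproof}

Note also that $\cQ$ is bounded and is defined by constraints with integer coefficients, so its vertices are rational. If $\cQ$ is nonempty, an optimal vertex therefore exists, and by Theorem~\ref{thm:main} it is the type of a pseudoconfiguration which maximizes $F$ over all finite covers.

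\section{Example Application: Joint Equalization and Decoding}

In this section we illustrate (\ref{eq:key}) on a very small system. A word $c_1c_2$ of the repetition code $\{00,11\}$ is sent over a two-tap channel, and the receiver observes the single sample $r=(-1)^{c_1}+(-1)^{c_2}+n$, where $n$ is complex Gaussian noise of variance $\sigma^2$. The variables are the bits $c_1,c_2$ and the trellis edge $d=(d_1,d_2)\in\{0,1\}^2$. Factor $1$ imposes $d=(c_1,c_2)$, factor $2$ imposes $c_1=c_2$, and the only pendant factor is
\[
h(d)=\exp\big(-|r-(-1)^{d_1}-(-1)^{d_2}|^2/\sigma^2\big)\;.
\]

Take $M=2$. Give both $c_1$ and $c_2$ the sequence $(0,1)$, give $d$ the sequence $(01,10)$, and choose the tables
\[
T_1:\ \begin{array}{ccc}
c_1&c_2&d\\\hline
0&1&01\\
1&0&10
\end{array}
\qquad\quad
T_2:\ \begin{array}{cc}
c_1&c_2\\\hline
0&0\\
1&1
\end{array}
\]
Each column equals the sequence of its variable, except that column $c_2$ of $T_1$ is reversed. These data thus describe a pseudoconfiguration on the double cover with a transposition on the edge $(1,c_2)$ and the identity elsewhere. By (\ref{eq:key}), their types form a point of $\cQ$. When $r=0$, this point has $F=0$, while both valid configurations have $F=-4/\sigma^2$. Both LP receivers then declare failure.

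\end{document}
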